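# The Exact Step Size Range of an Implicit Relaxed Method with Regularization for Minimization and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Ansari, and Wen introduced an implicit relaxed method for finding a constrained minimizer of a convex functional $f$ that is also a fixed point of an asymptotically strict pseudocontractive mapping in the intermediate sense. Their theorem requires steps $\lambda_n<1/L$ and relaxation parameters $\mu_n\to1$. We determine the exact parameter range when $f$ is convex with $L$-Lipschitz gradient on the whole Hilbert space, keeping their averaging and summability conditions. For constant $\lambda>0$ and $0<\mu<1$, the method converges weakly to a solution for all admissible data if and only if $\lambda L\le\ell_*(\mu)$. The function $\ell_*$ is given by one scalar equation, and $\ell_*(\mu)\sim(1+\sqrt2)/\mu$ as $\mu\to0$. For monotone Lipschitz mappings, $\lambda L\mu<1$ is sufficient and $\lambda L\mu\le1$ is necessary. The associated hybrid method converges strongly in the same sufficient ranges, given a bound on the distance to the solution set. The constraint set may be unbounded, and continuity of the mapping replaces uniform continuity.

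## 1. Introduction

The asymptotically nonexpansive mappings of Goebel and Kirk [1] have been generalized in two directions. Bruck, Kuczumow, and Reich [2] allowed an additive error in the defining inequality, and Kim and Xu [3] allowed a strictly pseudocontractive term. Sahu, Xu, and Yao [4] combined the two.

**Definition 1.** Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\kappa\in[0,1)$. A mapping $S:C\to C$ is *asymptotically $\kappa$-strict pseudocontractive in the intermediate sense* if there are nonnegative null sequences $\{\gamma_n\}$ and $\{c_n\}$ such that, for all $x,y\in C$ and $n\ge1$,
$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa\|x-S^nx-(y-S^ny)\|^2+c_n.$$

Let $A:C\to H$ be monotone and $L$-Lipschitz, with $L>0$. We seek a point of
$$\Omega=\operatorname{Fix}(S)\cap\operatorname{VI}(C,A),\qquad \operatorname{VI}(C,A)=\{p\in C:\langle Ap,z-p\rangle\ge0\ \ \forall z\in C\}.$$
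When $A=\nabla f$ with $f$ convex, $\operatorname{VI}(C,A)$ is the set of minimizers of $f$ over $C$. For that case, Ceng, Ansari, and Wen [5] proposed an implicit form of Korpelevich's extragradient step [6]. Given $Q:C\to C$ and writing $A_\alpha=A+\alpha I$, it reads
$$\begin{aligned}
y_n&=P_C\big(x_n-\lambda_n\mu_nA_{\alpha_n}x_n-\lambda_n(1-\mu_n)A_{\alpha_n}y_n\big),\\
t_n&=P_C\big(x_n-\lambda_nA_{\alpha_n}y_n-\lambda_n(1-\mu_n)A_{\alpha_n}t_n\big),\\
z_n&=(1-\sigma_n-\beta_n)t_n+\sigma_nQt_n+\beta_nS^nt_n .
\end{aligned}\tag{1}$$
Their *relaxed method* takes $x_{n+1}=z_n$ and converges weakly [5, Theorem 18]. Their *hybrid method* adds a CQ projection as in [7] and converges strongly [5, Theorem 20]. Both theorems assume $\mu_n\to1$ and $\sup_n\lambda_nL<1$. Thus the implicit terms must fade out, and the step bound is that of the explicit method.

Other extragradient schemes for this class of mappings appear in [8, 9]. Step conditions for the explicit extragradient method in optimization are studied in [10], and sharp step ranges are known for some other splitting methods; see, for example, [11]. We know of no earlier determination of the range for (1).

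The aim of this paper is to find that range. For $0<h\le\mu\le1$ put
$$\nu=1-\mu,\qquad \rho=\mu-h,\qquad k=\nu+h=1-\rho,\tag{2}$$
$$\Phi(\mu,h)=\frac{\rho^2}{2kh}+\max_{0\le X\le1}\big(\mu X-\nu kX^2\big)-h.\tag{3}$$
The function $\Phi(\mu,\cdot)$ has a unique zero $h_*(\mu)$, and we set $\ell_*(\mu)=1/h_*(\mu)$. For instance,
$$\ell_*(1)=1,\qquad \ell_*(3/4)\approx1.74,\qquad \ell_*(1/2)\approx3.61,\qquad \ell_*(1/4)\approx8.68 .$$
Define the regions
$$\mathcal R_M=\{(\ell,\mu)\in(0,\infty)\times[0,1]:\ell\mu<1\},$$
$$\mathcal R_G=\mathcal R_M\cup\{(\ell,\mu):0<\mu<1,\ 0<\ell\le\ell_*(\mu)\}.$$
We work under either of the following hypotheses.

**(M)** $A:C\to H$ is monotone and $L$-Lipschitz, and the pairs $(\lambda_nL,\mu_n)$ lie in a compact subset of $\mathcal R_M$.

**(G)** $A=\nabla f$, where $f:H\to\mathbb R$ is convex with $L$-Lipschitz gradient, and the pairs $(\lambda_nL,\mu_n)$ lie in a compact subset of $\mathcal R_G$.

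For continuous $S$, Section 3 proves weak convergence under the averaging and summability conditions of [5]. Section 4 proves strong convergence of the hybrid method, given a bound on $d(x_1,\Omega)$. Section 5 shows that, for the relaxed method, no point can be added to $\mathcal R_G$, and no point with $\ell\mu>1$ can be added to $\mathcal R_M$.

The step estimate under (M) only requires keeping a factor $\mu_n$ that is discarded in [5, (32)]. The main work is the estimate under (G) and the matching examples. To obtain it, we combine convexity inequalities into a sum of squares, following the performance estimation approach of Drori and Teboulle [12] and Taylor, Hendrickx, and Glineur [13].

## 2. Preliminaries

We denote by $\omega_w(x_n)$ the set of weak cluster points of $\{x_n\}$. The metric projection is characterized by
$$y=P_Cz\iff y\in C\ \text{ and }\ \langle z-y,z'-y\rangle\le0\quad\forall z'\in C.\tag{4}$$
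By Minty's lemma, a point $p\in C$ lies in $\operatorname{VI}(C,A)$ if and only if $\langle Az,z-p\rangle\ge0$ for all $z\in C$. In particular, $\operatorname{VI}(C,A)$ is closed and convex.

If $B:C\to H$ is monotone and Lipschitz, the equation $y=P_C(z-By)$ is a variational inequality for the strongly monotone Lipschitz mapping $y\mapsto y+By-z$. It therefore has a unique solution $J_Bz$, and the resolvent $J_B$ is nonexpansive. Hence (1) is well defined for every $\lambda_n>0$.

Given $x\in C$, $\lambda>0$, $\mu\in[0,1]$, and $\nu=1-\mu$, the *unregularized step* is
$$\bar y=P_C(x-\lambda\mu Ax-\lambda\nu A\bar y),\qquad \bar t=P_C(x-\lambda A\bar y-\lambda\nu A\bar t).\tag{5}$$
The points $\bar y$ and $\bar t$ are Lipschitz functions of $x$, and $\bar y=\bar t=x$ when $x\in\operatorname{VI}(C,A)$. Since $\bar y=J_{\lambda\nu A}(x-\lambda\mu Ax)$,
$$\|\bar y-p\|\le(1+\lambda\mu L)\|x-p\|,\qquad p\in\operatorname{VI}(C,A).\tag{6}$$

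**Lemma 2.** *Let $y,t$ solve (5) with $A_\alpha$ in place of $A$, where $\alpha\ge0$. Then*
$$\max\{\|y-\bar y\|,\|t-\bar t\|\}\le\lambda\alpha\big(2+\lambda(L+\alpha)\big)\max\{\|x\|,\|\bar y\|,\|\bar t\|\}.$$

*Proof.* With $J=J_{\lambda\nu A_\alpha}$ we have
$$y=J(x-\lambda\mu A_\alpha x),\qquad \bar y=J(x-\lambda\mu Ax+\lambda\nu\alpha\bar y),$$
$$t=J(x-\lambda A_\alpha y),\qquad \bar t=J(x-\lambda A\bar y+\lambda\nu\alpha\bar t).$$
Therefore $\|y-\bar y\|\le\lambda\alpha\|\mu x+\nu\bar y\|$ and $\|t-\bar t\|\le\lambda(L+\alpha)\|y-\bar y\|+\lambda\alpha\|\bar y+\nu\bar t\|$. ∎

**Lemma 3** (see [14, Theorem 2.1.5], whose proof is valid in $H$). *If $\psi:H\to\mathbb R$ is convex with $(1/h)$-Lipschitz gradient, then for all $z,z'\in H$,*
$$\psi(z)\ge\psi(z')+\langle\nabla\psi(z'),z-z'\rangle+\tfrac h2\|\nabla\psi(z)-\nabla\psi(z')\|^2 .$$

**Lemma 4** (see [4, Lemma 2.6 and Propositions 3.1, 3.2]). *Let $S$ be continuous and as in Definition 1.*

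(a) *There is $K_0$ such that $\|S^mx-S^my\|\le K_0(\|x-y\|+\sqrt{c_m})$ for all $x,y\in C$ and $m\ge1$.*

(b) *If $x_n\in C$, $x_n\rightharpoonup x$, and $\limsup_m\limsup_n\|x_n-S^mx_n\|=0$, then $Sx=x$.*

(c) *$\operatorname{Fix}(S)$ is closed and convex.*

**Lemma 5.** *Let $S$ be as in Lemma 4. If $\{t_n\}\subset C$ satisfies $t_{n+1}-t_n\to0$ and $t_n-S^nt_n\to0$, then $\omega_w(t_n)\subset\operatorname{Fix}(S)$.*

*Proof.* Fix $m$. Inserting the points $t_{n+m}$, $S^{n+m}t_{n+m}$, and $S^{n+m}t_n$, and using Lemma 4(a), we get
$$\begin{aligned}\|t_n-S^mt_n\|\le{}&(1+K_0)\|t_n-t_{n+m}\|+\|t_{n+m}-S^{n+m}t_{n+m}\|\\&+K_0\big(\sqrt{c_{n+m}}+\|S^nt_n-t_n\|+\sqrt{c_m}\big).\end{aligned}$$
Thus $\limsup_n\|t_n-S^mt_n\|\le K_0\sqrt{c_m}$, and Lemma 4(b) applies to every weakly convergent subsequence. ∎

**Lemma 6** (see [5, Lemma 15]). *Suppose nonnegative sequences satisfy $a_{n+1}\le(1+\delta_n)a_n+b_n$, with $\sum\delta_n<\infty$ and $\sum b_n<\infty$. Then $\{a_n\}$ converges.*

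**Lemma 7.** *For $0<\mu\le1$, the function $\Phi(\mu,\cdot)$ is strictly decreasing on $(0,\mu]$ and has a unique zero $h_*(\mu)$. The function $h_*$ is continuous and satisfies*
$$\mu/(1+\sqrt2)\le h_*(\mu)\le\mu,$$
*with $h_*(\mu)=\mu$ exactly when $\mu=1$. Moreover, $\mu\ell_*(\mu)\to1+\sqrt2$ as $\mu\to0$.*

*Proof.* The first two terms of (3) are nonincreasing in $h$, and $\Phi\to\infty$ as $h\to0$. Also $\Phi(\mu,\mu)=\max_{0\le X\le 1}(\mu X-\nu X^2)-\mu\le0$, with equality exactly when $\mu=1$.

At the zero we have $\rho^2\le2kh^2\le2h^2$, which is the lower bound. Continuity follows from the two bounds and uniqueness. As $\mu\to0$, we have $k\to1$, and the maximum in (3) lies between $0$ and $\mu^2/(4\nu k)=O(h_*^2)$. Hence $\rho/h_*\to\sqrt2$. ∎

## 3. Weak Convergence Theorem

This section treats the relaxed method.

**Theorem 8.** *Let $C$ be a nonempty closed convex subset of $H$, and let $Q:C\to C$ be nonexpansive. Let $S$ be continuous and as in Definition 1. Assume (M) or (G), and let $\Omega\ne\emptyset$. Suppose that $\alpha_n,\sigma_n\ge0$ and*

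(i) *$\beta_n\ge\delta$ and $\sigma_n+\beta_n\le1-\kappa-\tau$ for some $\delta,\tau>0$ and all $n$;*

(ii) *$\sum_n(\alpha_n+\gamma_n+\sigma_n+c_n)<\infty$.*

*Then, for every $x_1\in C$, the sequences $\{x_n\}$, $\{y_n\}$, $\{t_n\}$ generated by (1) and $x_{n+1}=z_n$ converge weakly to the same point of $\Omega$.*

**Remark 9.** Case (M) contains [5, Theorem 18], including the situation where $f$ is defined only on $C$. In case (G), Lemma 7 shows that for small $\mu$ even the explicit part $\lambda\mu$ of the first step may exceed the gradient projection bound $2/L$.

The proof rests on the following algebraic lemma.

**Lemma 10.** *Let $0<\mu<1$ and $h=h_*(\mu)$, with the notation (2). There are numbers $\chi,\zeta,\eta,\vartheta$ satisfying*
$$0\le\chi\le1+\nu,\qquad 0\le\zeta\le1,\qquad 0\le\eta\le\min\{\vartheta,\nu+\zeta\},\tag{7}$$
*and a constant $K>0$, with the following property. For arbitrary $w,b,g,e,Z\in H$, put*
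$$s=Z+he,\qquad u=w+Z-\rho e-\mu g-\nu b,\qquad v=s-b-\nu g,$$
$$\begin{aligned}\Lambda={}&\chi\langle u,w\rangle+\langle b,w\rangle+h\|b\|^2+\nu h\|g\|^2+\tfrac12\|s\|^2\\&-\zeta\langle g,w+hb-hg\rangle-\langle\eta g+\vartheta e,Z\rangle .\end{aligned}$$
*Then*
$$\|u\|^2+\|v-\nu g\|^2\le K\Lambda,\qquad \|w\|^2+\|s\|^2\le K(\Lambda+\|g\|^2).\tag{8}$$
*One constant $K$ serves for all $\mu$ in a given compact subset of $(0,1)$.*

*Proof.* We write $\Lambda$ as a sum of four squares. There are two cases, according to where the maximum in (3) is attained.

*Case 1: $\mu\le2\nu k$.* The maximum is at $X=\mu/(2\nu k)$, so $\Phi=0$ reads
$$\frac{2\rho^2}{h^2}+\frac{\mu^2}{\nu h}=4k.\tag{9}$$
Choose
$$\chi=\frac1{\nu+2h},\qquad \zeta=0,\qquad \eta=\frac{\mu}{2k},\qquad \vartheta=h+\frac{\rho}{2k}.$$
We have $k>1/2$. This is clear if $\nu\ge1/2$, and otherwise $k\ge\mu/(2\nu)>1/2$. Hence $\vartheta-\eta=h(1-\frac1{2k})>0$. The case assumption gives $\eta\le\nu$. Since $h\ge2\mu/5$ and $\mu\le2\nu$,
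$$(1+\nu)(\nu+2h)\ge(1+\nu)(1-\mu/5)\ge(1+\nu)(1-2\nu/5)\ge1.$$
So (7) holds.

Put $M=\rho e+\mu g$. Then $\eta g+\vartheta e=he+M/(2k)$, $1-\chi\nu=2h\chi$, and $\chi=(h+k)\chi^2$. Completing squares in $b$ and then in $w$ gives
$$\begin{aligned}\Lambda={}&h\|b+\chi w\|^2+k\Big\|\chi w+\frac{Z-M}{2k}\Big\|^2+\frac{2k-1}{4k}\|Z\|^2\\&+\Big[\nu h\|g\|^2+\frac{h^2}2\|e\|^2-\frac{\|M\|^2}{4k}\Big].\end{aligned}$$
By (9), the bracket equals $\|2\nu\rho g-\mu he\|^2/(8\nu kh)$.

If all four squares vanish, then, using (9) again,
$$Z=0,\qquad he=\frac{2\nu\rho}{\mu}g,\qquad -b=\chi w=\frac{M}{2k}=\frac{2\nu h}{\mu}g .$$
In that event $u=(\nu+2h-2k+\nu)\chi w=0$ and $v=\nu g$.

*Case 2: $\mu\ge2\nu k$.* Put $r=\rho/k$, $d=r/h$, and $B=r(1+d)$. The maximum is at $X=1$, so $\Phi=0$ reads $2\nu=r(2+d)$. Choose
$$\chi=\frac1{1+\rho d}=\frac1{k(1+B)},\qquad \zeta=\frac\mu k-2\nu=\frac hk-B,\qquad \eta=\frac hk-\rho d,\qquad \vartheta=\mu .$$
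The case assumption says that $\zeta\ge0$, that is,
$$\rho(1+d)\le h.\tag{10}$$
Thus $1-k=\rho<h<k$, so that $k>1/2$. Also $\eta>0$, $\zeta\le1$, and $\chi\le1$. Finally,
$$\nu+\zeta-\eta=rd\,(k-\tfrac12)>0,\qquad \vartheta-\eta=r\nu+\rho d>0 .$$
So (7) holds.

Regard $\Lambda$ for the moment as a quadratic form in five real variables, and consider the point
$$(w,b,g,e,Z)=\big(h(1+B),\,-B,\,1,\,d,\,0\big).$$
At this point $u=0$, $\chi w=h/k$, $w+hb-hg=0$, and $v=r+B-\nu=\nu$. The partial derivatives there are
$$\begin{aligned}
\partial_w\Lambda&=h/k-B-\zeta=0,\\
\partial_b\Lambda&=-\nu h/k+h(1+B)-2hB-\zeta h=0,\\
\partial_g\Lambda&=-\mu h/k+2\nu h+\zeta h=0,\\
\partial_e\Lambda&=-\rho h/k+h^2d=0,\\
\partial_Z\Lambda&=h/k+hd-\eta-\mu d=0 .
\end{aligned}$$
The point therefore lies in the kernel of the symmetric matrix of $\Lambda$. Returning to vectors in $H$, it follows that $\Lambda$ is unchanged when $(w,b,g,e,Z)$ is replaced by $(w',b',0,e',Z)$, where
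$$w'=w-h(1+B)g,\qquad b'=b+Bg,\qquad e'=e-dg .$$
Since $1-\chi\nu=\chi(\mu+\rho d)$, we obtain
$$\begin{aligned}
\Lambda={}&\chi\|w'\|^2+\chi\langle Z-\rho e',w'\rangle+\chi(\mu+\rho d)\langle b',w'\rangle+h\|b'\|^2\\
&+\tfrac12\|Z-\rho e'\|^2+\tfrac12(h^2-\rho^2)\|e'\|^2\\[2pt]
={}&\tfrac12\|Z-\rho e'+\chi w'\|^2+h\Big\|b'+\frac{\chi(\mu+\rho d)}{2h}w'\Big\|^2+\tfrac12(h^2-\rho^2)\|e'\|^2\\
&+\frac{\chi^2}{4h}\Big[2h(1+2\rho d)-(\mu+\rho d)^2\Big]\|w'\|^2 .
\end{aligned}$$
The last bracket is positive, because $\mu+\rho d\le2h$ by (10) and $\mu+\rho d<1+2\rho d$. If all four squares vanish, then $w'=b'=e'=Z=0$, and again $u=0$ and $v=\nu g$.

*Conclusion.* In each case $\Lambda$ is a sum, with positive weights, of the squares of four linear forms in $(w,b,g,e,Z)$. Together with $g$, these forms are a basis of the space of linear forms in five variables. The forms $u$ and $v-\nu g$ vanish on the common kernel of the four, so they are linear combinations of the four alone. The Cauchy–Schwarz inequality now gives (8).

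Each case describes a relatively closed subset of $(0,1)$, on which all weights and coefficients are continuous in $\mu$. This gives the uniformity of $K$. ∎

**Lemma 11.** *Assume (M) or (G). Let $p\in\operatorname{VI}(C,A)$ and $\{x_n\}\subset C$. Let $\bar y_n,\bar t_n$ be given by (5) with the data $x_n,\lambda_n,\mu_n$, and put*
$$D_n=\tfrac12\big(\|x_n-p\|^2-\|\bar t_n-p\|^2\big).$$
*Then $D_n\ge0$. If $\{x_n\}$ is bounded and $D_n\to0$, then $x_n-\bar y_n\to0$ and $x_n-\bar t_n\to0$.*

*Proof.* We drop the bars and the index $n$. Write $F=\lambda A$, $\ell=\lambda L$, $s=x-t$, and $w=t-y$. Then
$$D=\tfrac12\|s\|^2+\langle s,t-p\rangle,\tag{11}$$
and (4) gives
$$\langle s-Fy-\nu Ft,\,t-p\rangle\ge0,\qquad \langle x-y-\mu Fx-\nu Fy,\,w\rangle\le0.\tag{12}$$

*The monotone estimate.* Since $\langle Fz,z-p\rangle\ge0$ for $z\in C$, (12) yields
$$\langle s,t-p\rangle\ge\langle Fy,w\rangle\ge\langle x-y-\mu(Fx-Fy),w\rangle .$$
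Substituting in (11), with $s=(x-y)-w$, we get
$$D\ge\tfrac12(1-\ell\mu)\big(\|x-y\|^2+\|w\|^2\big).\tag{13}$$

*The gradient estimate.* Assume (G) and $0<\mu<1$, and let $h=h_*(\mu)$. Then $\psi=\lambda f$ has a $(1/h)$-Lipschitz gradient. For $z\in H$ put
$$F_z=Fz-Fp,\qquad \hat z=z-hF_z,\qquad \varphi_z=\psi(z)-\psi(p)-\langle Fp,z-p\rangle-\tfrac h2\|F_z\|^2 .$$
Lemma 3 becomes
$$\varphi_z-\varphi_{z'}\ge\langle F_{z'},\hat z-\hat z'\rangle.\tag{14}$$
Taking either point equal to $p$ gives
$$\varphi_z\ge0,\qquad \langle F_z,z-p\rangle\ge\varphi_z+h\|F_z\|^2.\tag{15}$$

Apply Lemma 10 with $b=F_y$, $g=F_t$, $e=Fx-Ft$, and $Z=\hat x-\hat t=s-he$. Then $u=x-y-\mu F_x-\nu F_y$ and $\hat t-\hat y=w+hb-hg$. By (12) and $\langle Fp,y-p\rangle\ge0$,
$$\langle v,t-p\rangle\ge(1+\nu)\langle Fp,t-p\rangle,\qquad \langle u,w\rangle\le\langle Fp,t-y\rangle\le\langle Fp,t-p\rangle .$$
As $\langle Fp,t-p\rangle\ge0$ and $0\le\chi\le1+\nu$, it follows that
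$$\Xi:=\langle v,t-p\rangle-\chi\langle u,w\rangle\ge0 .$$

From (14) and $\varphi_x\ge0$ we have
$$\varphi_y\ge\varphi_t-\langle g,\hat t-\hat y\rangle,\qquad \varphi_t\ge-\langle g+e,Z\rangle,\qquad \langle e,Z\rangle\ge0 .$$
Hence, by (7) and $\varphi_y,\varphi_t\ge0$,
$$\begin{aligned}\varphi_y+\nu\varphi_t&\ge\zeta\varphi_y+\nu\varphi_t\ge\eta\varphi_t-\zeta\langle g,\hat t-\hat y\rangle\\&\ge-\langle\eta g+\vartheta e,Z\rangle-\zeta\langle g,w+hb-hg\rangle .\end{aligned}\tag{16}$$
Insert $s=v+b+\nu g$ in the inner product in (11), and use (15) and (16). This gives
$$\begin{aligned}D&=\tfrac12\|s\|^2+\langle v,t-p\rangle+\langle b,w\rangle+\langle b,y-p\rangle+\nu\langle g,t-p\rangle\\&\ge\Lambda+\Xi\ge0 .\end{aligned}\tag{17}$$
Together, (13) and (17) prove $D\ge0$ in all cases.

*The limit assertion.* By compactness, it suffices to consider a subsequence along which $(\ell,\mu)$ converges to a point of the relevant region. If the limit is in $\mathcal R_M$, (13) gives the assertion.

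Otherwise (G) holds, and $\mu$ eventually stays in a compact subset of $(0,1)$. By (17), $\Lambda\to0$ and $\Xi\to0$. By (8), $u\to0$ and $v-\nu g\to0$. The points $y$ and $t$ stay bounded, by (6) and $D\ge0$. Therefore
$$\nu h\|g\|^2\le\nu\langle g,t-p\rangle=\Xi+\chi\langle u,w\rangle-\langle v-\nu g,t-p\rangle\to0 .$$
So $g\to0$, and the second inequality in (8) gives $w\to0$ and $s\to0$. ∎

*Proof of Theorem 8.* Fix $p\in\Omega$, and let $\bar y_n,\bar t_n,D_n$ be as in Lemma 11. The argument has five steps.

*Step 1. An estimate for $z_n$.* Put
$$\omega_n=\lambda_n\alpha_n\big(2+\lambda_n(L+\alpha_n)\big),\qquad \pi_n=(1+\gamma_n+\sigma_n)(1+\omega_n)^2-1,\tag{18}$$
$$N_n=\|p\|+\|Qp-p\|+4\|x_n-p\| .$$
Lemma 7 gives $\lambda_n\mu_nL\le1+\sqrt2$. So, by (6) and $D_n\ge0$, the norms of $x_n,\bar y_n,\bar t_n$ are at most $N_n$. By Lemma 2,
$$\|y_n-\bar y_n\|\le\omega_nN_n,\qquad \|t_n-\bar t_n\|\le\omega_nN_n.\tag{19}$$
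Consequently,
$$\|t_n-p\|^2\le\|x_n-p\|^2-2D_n+(2\omega_n+\omega_n^2)N_n^2,$$
and both $\|t_n-p\|$ and $\|Qt_n-p\|$ are at most $(1+\omega_n)N_n$.

Write $E_n=\beta_n(1-\kappa-\sigma_n-\beta_n)\|t_n-S^nt_n\|^2$. Expanding the squared norm of the convex combination $z_n-p$ and using Definition 1, we find
$$\begin{aligned}\|z_n-p\|^2&\le(1+\gamma_n)\|t_n-p\|^2+\sigma_n\|Qt_n-p\|^2+c_n-E_n\\&\le\|x_n-p\|^2+\pi_nN_n^2+c_n-2D_n-E_n .\end{aligned}\tag{20}$$
This step does not use the rule $x_{n+1}=z_n$, condition (ii), or $\tau>0$.

*Step 2. $\lim_n\|x_n-p\|$ exists.* By (ii), $\sum\pi_n<\infty$. Also $N_n^2$ is at most a constant multiple of $1+\|x_n-p\|^2$. Hence Lemma 6 applies to (20).

*Step 3. The differences $x_n-\bar y_n$, $x_n-y_n$, $x_n-t_n$, $t_n-S^nt_n$, and $x_{n+1}-x_n$ tend to zero.* By Step 2 and (20), $D_n\to0$ and $E_n\to0$. Lemma 11 and (19) give the first three limits. The fourth follows from $E_n\ge\delta\tau\|t_n-S^nt_n\|^2$. The last then follows from
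$$z_n-t_n=\sigma_n(Qt_n-t_n)+\beta_n(S^nt_n-t_n).\tag{21}$$

*Step 4. $\omega_w(x_n)\subset\Omega$.* Step 3 and Lemma 5 give $\omega_w(x_n)=\omega_w(t_n)\subset\operatorname{Fix}(S)$. For $z\in C$, monotonicity and (4) give
$$\langle Az,z-\bar y_n\rangle\ge\langle A\bar y_n,z-\bar y_n\rangle\ge\Big\langle\frac{x_n-\bar y_n}{\lambda_n}-\mu_n(Ax_n-A\bar y_n),\,z-\bar y_n\Big\rangle .$$
The right side tends to zero, since $\inf\lambda_n>0$. By Minty's lemma, $\omega_w(x_n)\subset\operatorname{VI}(C,A)$.

*Step 5. Weak convergence.* Let $p,p'\in\omega_w(x_n)$. By Steps 2 and 4, $\|x_n-p\|^2-\|x_n-p'\|^2$ converges, and hence so does $\langle x_n,p-p'\rangle$. Comparing its limits along the two subsequences gives $p=p'$. The bounded sequence $\{x_n\}$ therefore converges weakly. By Step 3, $\{y_n\}$ and $\{t_n\}$ have the same weak limit. ∎

## 4. Strong Convergence Theorem

Lemma 11 also extends the range of the hybrid method. The projection argument below is that of Nakajo and Takahashi [7]. In [5], the set $\Omega$ is bounded and the tolerance $\theta_n$ involves a supremum over it. Here an upper bound for $d(x_1,\Omega)$ is enough.

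**Theorem 12.** *Let $C,Q,S$ be as in Theorem 8. Assume (M) or (G), and let $\Omega\neq\emptyset$. Suppose that $\alpha_n,\sigma_n\ge0$ and*

(i) *$\beta_n\ge\delta>0$ and $\sigma_n+\beta_n\le1-\kappa$ for all $n$;*

(ii) *$\alpha_n\to0$ and $\sigma_n\to0$.*

*Let $x_1\in C$ and $R\ge d(x_1,\Omega)$. With $\pi_n$ as in (18), set*
$$\theta_n=c_n+\pi_n\big(7R+\|x_1\|+\|Qx_1-x_1\|\big)^2 .$$
*Generate $y_n,t_n,z_n$ by (1), and let*
$$\begin{aligned}
C_n&=\{z\in C:\|z_n-z\|^2\le\|x_n-z\|^2+\theta_n\},\\
Q_n&=\{z\in C:\langle x_n-z,x_1-x_n\rangle\ge0\},\qquad x_{n+1}=P_{C_n\cap Q_n}x_1 .
\end{aligned}$$
*Then $\{x_n\}$, $\{y_n\}$, $\{t_n\}$, and $\{z_n\}$ converge strongly to $q=P_\Omega x_1$.*

*Proof.* The sets $\Omega$, $C_n$, and $Q_n$ are closed and convex, and $\theta_n\to0$. We use (20) with $p=q$.

*Step 1. The iteration is well defined, and $q\in C_n\cap Q_n$.* Clearly $q\in Q_1=C$. If $q\in Q_n$, then
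$$\|x_n-q\|^2+\|x_n-x_1\|^2\le\|q-x_1\|^2\le R^2.\tag{22}$$
Also $\|q\|\le R+\|x_1\|$ and $\|Qq-q\|\le2R+\|Qx_1-x_1\|$. Hence $\pi_nN_n^2+c_n\le\theta_n$, and (20) gives $q\in C_n$. Thus $x_{n+1}$ exists, and $q\in Q_{n+1}$ by (4).

*Step 2. $x_{n+1}-x_n\to0$ and $z_n-x_n\to0$.* Since $x_{n+1}\in Q_n$,
$$\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x_1\|^2-\|x_n-x_1\|^2 .$$
Summing and using (22) gives the first limit. The second follows from $x_{n+1}\in C_n$ and $\theta_n\to0$.

*Step 3. $\omega_w(x_n)\subset\Omega$.* By (20),
$$0\le 2D_n\le\|x_n-q\|^2-\|z_n-q\|^2+\theta_n\to0 .$$
Lemma 11 and (19) show that $x_n-\bar y_n$, $x_n-y_n$, and $x_n-t_n$ tend to zero. Then (21) gives $t_n-S^nt_n\to0$. Step 4 of the proof of Theorem 8 now applies.

*Step 4. Strong convergence.* By (22) and Step 3, every weak cluster point lies in $\Omega$ and is at least as close to $x_1$ as $q$ is. So $x_n\rightharpoonup q$, and therefore $\liminf\|x_n-x_1\|\ge\|q-x_1\|$. Now (22) gives $x_n\to q$. The other three sequences follow by Steps 2 and 3. ∎

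## 5. Sharpness Theorem

We finally show that the ranges in Theorem 8 are sharp, even for a compact set in $\mathbb R^3$ and a nonexpansive mapping $S$.

**Theorem 13.** *Let $\lambda,L>0$, $\mu\in[0,1]$, and $\ell=\lambda L$.*

(a) *Suppose that $(\ell,\mu)\notin\mathcal R_G$. Then there exist a compact convex set $C\subset\mathbb R^3$, a convex function $f:\mathbb R^3\to\mathbb R$ with $L$-Lipschitz gradient $A$, a nonexpansive mapping $S:C\to C$ with $\Omega\ne\emptyset$, a point $x_1\in C$, and numbers $\beta\in(0,1)$ and $\alpha_0>0$ with the following property. Take $\lambda_n=\lambda$, $\mu_n=\mu$, $\beta_n=\beta$, and $Q\equiv x_1$. For all choices of $\alpha_n\in[0,\alpha_0]$ and $\sigma_n\in[0,(1-\beta)/2]$, the sequence $\{x_n\}$ of the relaxed method has no cluster point in $\operatorname{VI}(C,A)$.*

(b) *If $\ell\mu>1$, the same holds with an affine monotone $L$-Lipschitz mapping $A$ in place of $\nabla f$.*

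*Proof.* Replacing $A$ by $\lambda A$ and $\alpha_n$ by $\lambda\alpha_n$, we may assume $\lambda=1$ and $L=\ell$.

If $(\ell,\mu)=(1,1)$, take the closed unit ball, $f=\frac12\|\cdot\|^2$, $S=I$, $\beta=1/2$, $\alpha_0=1$, and a unit vector $x_1$. Then $y_n=-\alpha_nx_1$ and $t_n=x_n=x_1$ for all $n$, whereas $\operatorname{VI}(C,A)=\{0\}$. We exclude this pair from now on.

*Step 1. One expanding step suffices.* Suppose that $p\in\operatorname{VI}(C,A)$, $x\in C$, and the step (5) satisfies
$$\|\bar t-p\|>\|x-p\|.\tag{23}$$
Intersecting $C$ with a closed ball containing $p,x,\bar y,\bar t$ preserves these properties, so we may assume that $C$ is compact. By (23), $x\notin\operatorname{VI}(C,A)$. Define
$$Sz=p+\min\Big\{1,\frac{\|z-p\|}{\|x-p\|}\Big\}(x-p).$$
This mapping is nonexpansive, $S^2=S$, and $Sp=p$.

By continuity and Lemma 2, we can choose $\alpha_0>0$ and a closed ball $U$ centered at $x$, disjoint from $\operatorname{VI}(C,A)$, such that $\|t_n-p\|>\|x-p\|$ whenever $x_n\in U$ and $\alpha_n\le\alpha_0$. Take $x_1=x$, and choose $\beta\in(0,1)$ so that $(1-\beta)\operatorname{diam}C$ is less than the radius of $U$.

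If $x_n\in U$, then $S^nt_n=Qt_n=x$, and so $\|x_{n+1}-x\|\le(1-\beta)\|t_n-x\|$. By induction, the whole sequence stays in $U$.

*Step 2. Cones with a distant vertex.* Given $h,a>0$ and $\varepsilon\ge0$, let
$$C_\varepsilon=\{\xi\in\mathbb R^3:\ \xi_2\ge0,\ \ \xi_2\ge a(\xi_1-h-\varepsilon h\xi_3)\}.$$
For $\varepsilon>0$ this is a cone with vertex $p_\varepsilon=(0,0,-1/\varepsilon)$. As $\varepsilon\to0$, $P_{C_\varepsilon}\to P_{C_0}$ locally uniformly.

We shall choose monotone $\ell$-Lipschitz mappings $A_\varepsilon$, for small $\varepsilon\ge0$, such that $A_\varepsilon\to A_0$ locally uniformly and $A_\varepsilon p_\varepsilon=(0,G,0)$ with $G>0$. Then $p_\varepsilon\in\operatorname{VI}(C_\varepsilon,A_\varepsilon)$.

Fix $x\in C_0$ with third coordinate zero, so that $x\in C_\varepsilon$ for all $\varepsilon$. Let $y_\varepsilon,t_\varepsilon$ solve (5) for $C_\varepsilon$ and $A_\varepsilon$. Nonexpansiveness of the resolvent gives
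$$\|y_\varepsilon-x\|\le\|A_\varepsilon x\|,\qquad \|t_\varepsilon-x\|\le\|A_\varepsilon y_\varepsilon+\nu A_\varepsilon x\|.$$
Every cluster point of $(y_\varepsilon,t_\varepsilon)$ as $\varepsilon\to0$ solves the limiting equations. By uniqueness, $y_\varepsilon\to y_0$ and $t_\varepsilon\to t_0$.

Since $C_\varepsilon$ is a cone, its normal vectors at $t_\varepsilon$ are orthogonal to $t_\varepsilon-p_\varepsilon$. So the first inequality in (12) is an equality. With $V_\varepsilon(\xi)=\langle A_\varepsilon\xi,\xi-p_\varepsilon\rangle$, formula (11) becomes
$$\begin{aligned}D_\varepsilon&:=\tfrac12\big(\|x-p_\varepsilon\|^2-\|t_\varepsilon-p_\varepsilon\|^2\big)\\&=\tfrac12\|x-t_\varepsilon\|^2+\langle A_\varepsilon y_\varepsilon,t_\varepsilon-y_\varepsilon\rangle+V_\varepsilon(y_\varepsilon)+\nu V_\varepsilon(t_\varepsilon).\end{aligned}\tag{24}$$
To obtain (23), it remains to make $\lim_{\varepsilon\to0}D_\varepsilon$ negative.

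We identify $y_0$ and $t_0$ by means of two observations. For $G'\ge0$, the vector $(0,-G',0)$ is normal to $C_0$ at each of its points with $\xi_2=0$. For $m\ge0$ and $G'\ge m/a$, the vector $(m,-G',0)$ is normal to $C_0$ at $(h,0,0)$.

*Step 3. Proof of (a).* Here $\mu>0$ and $h:=1/\ell<h_*(\mu)$, so $\Phi=\Phi(\mu,h)>0$. Use the notation (2), and let $X=\min\{1,\mu/(2\nu k)\}$, with $X=1$ if $\nu=0$. This is the maximizer in (3), and $(1-X)(\mu-2\nu kX)=0$. Define the real numbers
$$r=\frac\rho k,\qquad b=\frac1k\Big(h-\mu X-\frac{\rho r}h\Big).$$
Substituting $\Phi=\rho r/(2h)+\mu X-\nu kX^2-h$ verifies that
$$\frac{r^2}2+hb+\nu hX^2=-\frac hk\Phi<0,\qquad r-b-\nu X=\nu X+\frac{2\Phi}k>0.\tag{25}$$
In particular, $b<0$. Choose $a>0$ with $a^2r^2/2<h\Phi/k$, and set
$$K_\varepsilon=\{\xi:0\le\xi_1\le h(1-X)(1+\varepsilon\xi_3)\},\qquad f_\varepsilon(\xi)=\frac{d(\xi,K_\varepsilon)^2}{2h}+G\xi_2 .$$
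The function $f_\varepsilon$ is convex. Its gradient $A_\varepsilon=h^{-1}(I-P_{K_\varepsilon})+(0,G,0)$ has the properties required in Step 2. For $\varepsilon>0$, $K_\varepsilon$ is a cone with vertex $p_\varepsilon$, so
$$V_\varepsilon(\xi)=d(\xi,K_\varepsilon)^2/h+G\xi_2 .$$

Take
$$x=(h+r,ar,0),\qquad y=(hb,0,0),\qquad t=(h,0,0).$$
These points lie in $C_0$, and
$$A_0x=(X+r/h,G,0),\qquad A_0y=(b,G,0),\qquad A_0t=(X,G,0).$$
Therefore
$$\begin{aligned}x-\mu A_0x-\nu A_0y-y&=(0,\ ar-G,\ 0),\\ x-A_0y-\nu A_0t-t&=(r-b-\nu X,\ ar-(1+\nu)G,\ 0).\end{aligned}$$
By (25), we can fix $G$ so large that these vectors are normal to $C_0$ at $y$ and $t$, respectively. Then $y_0=y$ and $t_0=t$. By (24) and (25),
$$\lim_{\varepsilon\to0}D_\varepsilon=\frac{(1+a^2)r^2}2+b(h-hb)+hb^2+\nu hX^2=\frac{a^2r^2}2-\frac hk\Phi<0 .$$

*Step 4. Proof of (b).* Choose $\ell'\in(1/\mu,\ell)$, and take $h=a=1$ in Step 2. Define
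$$M_\varepsilon\xi=\ell'(\xi_2-\varepsilon\mu\xi_3,\ -\xi_1,\ \varepsilon\mu\xi_1),\qquad A_\varepsilon\xi=M_\varepsilon(\xi-p_\varepsilon)+(0,G,0).$$
The matrix $M_\varepsilon$ is skew-symmetric. Its norm is $\ell'\sqrt{1+\varepsilon^2\mu^2}$, which is less than $\ell$ for small $\varepsilon$. We have $V_\varepsilon(\xi)=G\xi_2$, and the limiting mapping is
$$A_0\xi=(\ell'(\xi_2-\mu),\ G-\ell'\xi_1,\ 0).$$

For $x=(0,1,0)$, $y=0$, and $t=(1,0,0)$,
$$\begin{aligned}x-\mu A_0x-\nu A_0y-y&=(0,\ 1-G,\ 0),\\ x-A_0y-\nu A_0t-t&=\big((1+\nu)\mu\ell'-1,\ 1+\nu\ell'-(1+\nu)G,\ 0\big).\end{aligned}$$
So $y_0=y$ and $t_0=t$ when $G$ is large. By (24), $D_\varepsilon\to1-\mu\ell'<0$. ∎

Theorems 8 and 13 together give the exact range.

**Corollary 14.** *Let $\lambda_n\equiv\lambda>0$ and $\mu_n\equiv\mu\in[0,1]$. Consider all Hilbert spaces $H$, all convex $f:H\to\mathbb R$ with $L$-Lipschitz gradient, and all remaining data allowed in Theorem 8. The relaxed method converges weakly to a point of $\Omega$ for all these data if and only if one of the following holds:*

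- *$\mu=0$;*
- *$0<\mu<1$ and $\lambda L\le\ell_*(\mu)$;*
- *$\mu=1$ and $\lambda L<1$.*

**Remark 15.** The necessity statements concern the relaxed method and let $\beta$ range over all admissible values. We do not claim necessity for a prescribed $\beta$, for $S=I$, or for the hybrid method. For general monotone $A$, the boundary $\lambda L\mu=1$ with $\mu<1$ is not decided here.
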